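# An illumination problem: the max–min formula from a single reflection

Claude

*Autonomous unpublished manuscript*

**Abstract** A finite set in $\mathbb R^n$ is to be lit by a revolution cone of least aperture. Astorino, Gaudioso and Seeger showed that, for an apex outside the convex hull of the set, the best sharpness coefficient is the value of a least-norm problem. This yields a max–min formula when the apex ranges over a nonempty compact set disjoint from the hull. We prove their theorem from the definitions, without dual cones, multipliers, or any separation or minimax theorem. The proof follows the classical nearest-point scheme, with one exact identity in place of the usual small-perturbation argument.

**Keywords** Illumination problem · Revolution cone · Least-norm point · Reflection · Max–min problem

## 1 Introduction

Covering finitely many directions by a narrow cone is an old problem; see [2,8]. In the version introduced by Astorino, Gaudioso and Seeger [1], the apex may also move. The data are a nonempty sample $A=\{a_1,\dots,a_m\}$ in Euclidean space $\mathbb R^n$ and a closed set $Z\subseteq\mathbb R^n$. A light beam

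$$C(z,y,s):=\{x\in\mathbb R^n:\ s\|x-z\|\le\langle y,x-z\rangle\}$$

is specified by:

- an apex $z\in Z$;
- an axis $y$ in the unit sphere $\mathbb S_n$;
- a sharpness coefficient $s\in[0,1]$, the cosine of half the aperture angle.

The illumination problem is

$$(\mathcal P)\quad\begin{cases}\text{maximize } s\\ (z,y,s)\in Z\times\mathbb S_n\times[0,1]\\ s\|a_i-z\|\le\langle y,a_i-z\rangle\ \text{ for } i=1,\dots,m.\end{cases}\tag{1}$$

The central result of [1], on which its differentiability theory and algorithms rest, is the max–min formulation of (1) in [1, Theorem 2.12]. It is restated below as Theorem 2.1. Its substance is the case of a fixed apex, for which several proofs are known.

- The proof in [1] passes from the sample to a supporting cone, and then to the dual cone. It invokes the circumcenter–incenter duality of Henrion and Seeger [6,7] and an inradius formula of Gourion and Seeger [5].
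- Ramdas and Peña [11, Proposition 1] deduce the same equality, phrased in terms of margins, from the minimax theorem.
- Mathew and Chandrashekaran [9, Theorem 8] use the Karush–Kuhn–Tucker conditions and a Lagrangian dual.
- The most elementary route known to us, and the closest to ours, uses Wolfe's criterion for the least-norm point of a polytope; see [12] and [3, Lemma 1].

We borrow the least-norm point from the last route, but we do not assume its optimality criterion. We compare that point with one explicit competitor, obtained by rescaling the reflection step that Motzkin and Schoenberg [10] used for linear inequalities. Section 2.1 contains the whole proof, Sect. 2.2 compares it with the classical argument, and Sect. 2.3 recovers two related results of [1].

## 2 The max–min formulation of the illumination problem

### 2.1 Statement and proof

Let $P$ be the convex hull of $A$, and let $\Lambda_m:=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$. We write $s_*$ for the optimal value of (1). The same problem with the apex fixed at $z$ is denoted by $(\mathcal P)_z$, and its optimal value by $\Phi(z)$. For $z\notin P$, set

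$$\mathbf c_i(z):=\frac{a_i-z}{\|a_i-z\|}.$$

**Theorem 2.1** *For every $z\notin P$,*

$$\Phi(z)=\min_{\lambda\in\Lambda_m}\Big\|\sum_{i=1}^m\lambda_i\mathbf c_i(z)\Big\|.\tag{2}$$

*If $Z$ is nonempty, compact and disjoint from $P$, then*

$$s_*=\max_{z\in Z}\ \min_{\lambda\in\Lambda_m}\Big\|\sum_{i=1}^m\lambda_i\mathbf c_i(z)\Big\|.\tag{3}$$

*Proof* Write $c_i:=\mathbf c_i(z)$, so that the sample constraints in $(\mathcal P)_z$ read $s\le\langle y,c_i\rangle$. Let $\lambda$ attain the minimum in (2), and put $p:=\sum_i\lambda_ic_i$ and $r:=\|p\|\le1$. We have $r>0$, since otherwise $z$ would be a convex combination of the $a_i$, with weights proportional to $\lambda_i/\|a_i-z\|$.

If $(y,s)$ is feasible, averaging the constraints with the weights $\lambda_i$ gives

$$s\le\langle y,p\rangle\le r.\tag{4}$$

Conversely, fix $i$ and let $t:=2(r^2-\langle p,c_i\rangle)$. Since $\|c_i\|=1$,

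$$\|p+tc_i\|^2=r^2+t\,\big(2\langle p,c_i\rangle+t\big)=(1+2t)\,r^2.\tag{5}$$

If $t>0$, then $1+2t<(1+t)^2$, so the convex combination $(p+tc_i)/(1+t)$ is shorter than $p$, a contradiction. Hence $\langle p,c_i\rangle\ge r^2$ for every $i$. Thus $(y,s)=(p/r,r)$ is feasible, and (2) follows.

Under the assumptions on $Z$, the feasible set of (1) is compact, and we have just seen that it is nonempty. So $s_*$ is attained and equals $\max_{z\in Z}\Phi(z)$, which is (3). $\square$

*Remark 2.2* The point $p+tc_i$ is the mirror image of $p$ in the hyperplane $\{x:\langle x,c_i\rangle=r^2\}$. If a constraint were violated, reflecting $p$ and dividing by the total weight $1+t$ would therefore shorten it.

### 2.2 What has been simplified?

Apart from algebra, the proof uses only the Cauchy–Schwarz inequality and the attainment of extrema on compact sets. The duality theorems invoked in [1,9,11] are all replaced by (5).

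The inequality $\langle p,c_i\rangle\ge r^2$ is the necessity half of Wolfe's criterion. Its usual proof sets $\delta:=r^2-\langle p,c_i\rangle$ and expands

$$\|p+\varepsilon(c_i-p)\|^2=r^2-2\varepsilon\delta+\varepsilon^2\|c_i-p\|^2,\qquad 0<\varepsilon\le1.$$

The last term has the wrong sign. One must either divide by $\varepsilon$ and pass to a limit, or choose a step that both controls this term and stays on the segment. Identity (5) exploits the unit length of $c_i$ to avoid this stage. There is no remainder to control, and every $t>0$ gives a convex combination.

The gain over the classical argument is confined to this step and is modest. The choice of $p$ and the bound (4) are standard. Some step of this kind is unavoidable, because the theorem implies that a point outside a polytope can be strictly separated from it.

### 2.3 The optimal axis and the dependence on the apex

In [1], the uniqueness of the optimal axis and its explicit form are imported from [5–7]. Here they are the equality case of (4).

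**Corollary 2.3** *Let $z\notin P$, and let $p$ be a least-norm point of the convex hull of $\mathbf c_1(z),\dots,\mathbf c_m(z)$. Then $(p/\|p\|,\|p\|)$ is the only solution to $(\mathcal P)_z$.*

*Proof* This pair was shown to be optimal in Sect. 2.1. Any solution $(y,s)$ has $s=\|p\|$, so (4) gives $\langle y,p\rangle=\|p\|$. Since $\|y\|=1$, this forces $y=p/\|p\|$. $\square$

The Lipschitz estimate of [1, Theorem 2.7] is obtained there through a metric on the space of convex cones. Formula (2) gives it directly.

**Corollary 2.4** *For all $z_1,z_2\notin P$,*

$$|\Phi(z_1)-\Phi(z_2)|\le\frac{2\,\|z_1-z_2\|}{\operatorname{dist}(z_1,P)+\operatorname{dist}(z_2,P)}.$$

*Proof* By (2) and the triangle inequality, the left-hand side is at most $\max_i\|\mathbf c_i(z_1)-\mathbf c_i(z_2)\|$. Fix $i$ and write $a_i-z_1=\alpha u$ and $a_i-z_2=\beta v$, where $u=\mathbf c_i(z_1)$ and $v=\mathbf c_i(z_2)$. Then

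$$2(z_2-z_1)=(\alpha+\beta)(u-v)+(\alpha-\beta)(u+v).$$

The two summands are orthogonal, so $(\alpha+\beta)\|u-v\|\le2\|z_1-z_2\|$, which is the Dunkl–Williams inequality [4]. Finally, $\alpha\ge\operatorname{dist}(z_1,P)$ and $\beta\ge\operatorname{dist}(z_2,P)$. $\square$

## References

1. Astorino, A., Gaudioso, M., Seeger, A.: An illumination problem: optimal apex and optimal orientation for a cone of light. *J. Glob. Optim.* (2014). doi:10.1007/s10898-013-0071-0
2. Barequet, G., Elber, G.: Optimal bounding cones of vectors in three dimensions. *Inf. Process. Lett.* **93**, 83–89 (2005)
3. De Loera, J.A., Haddock, J., Rademacher, L.: The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. arXiv:1710.02608 (2017)
4. Dunkl, C.F., Williams, K.S.: A simple norm inequality. *Am. Math. Mon.* **71**, 53–54 (1964)
5. Gourion, D., Seeger, A.: Solidity indices for convex cones. *Positivity* **16**, 685–705 (2012)
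6. Henrion, R., Seeger, A.: On properties of different notions of centers for convex cones. *Set-Valued Var. Anal.* **18**, 205–231 (2010)
7. Henrion, R., Seeger, A.: Inradius and circumradius of various convex cones arising in applications. *Set-Valued Var. Anal.* **18**, 483–511 (2010)
8. Lawson, C.L.: The smallest covering cone or sphere. *SIAM Rev.* **7**, 415–417 (1965)
9. Mathew, M., Chandrashekaran, A.: Chebyshev direction of closed convex pointed cones. arXiv:2612.17993 (2026)
10. Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. *Can. J. Math.* **6**, 393–404 (1954)
11. Ramdas, A., Peña, J.: Towards a deeper geometric, analytic and algorithmic understanding of margins. arXiv:1406.5311 (2014)
12. Wolfe, P.: Finding the nearest point in a polytope. *Math. Program.* **11**, 128–149 (1976)
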